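# Multi-target linear shrinkage estimation of a large precision matrix with many data-driven targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the weights that minimize the Frobenius loss of a multi-target linear shrinkage estimator of the precision matrix when $p/n\to c\in(0,\infty)$. The observations are linear transforms of i.i.d. variables with uniformly integrable squares. The population eigenvalues are bounded below, and all but $\rho n$ of them, $\rho<1$, are bounded above. Our weights attain the oracle loss asymptotically for $k$ targets of bounded normalized Frobenius norm whenever $\log k=o(p^2)$. This holds along all sample sizes for nonrandom targets, and for data-driven targets that can be approximated by $\exp\{o(p^2)\}$ matrices computed without a small final block of observations. For arbitrary functions of the data it holds at all but a vanishing fraction of sample sizes. The order $p^2$ is sharp, and so is the bound $\rho<1$ when $c>1$. Exceptional sample sizes cannot be ruled out once $\log k$ is of order $p$. For Gaussian data with $c\le1$ they disappear below this order.

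**Keywords:** data-driven targets; Frobenius norm; linear shrinkage estimator; oracle weights; precision matrix

## 1. Introduction

Portfolio weights, discriminant rules and partial correlations are computed from the precision matrix $\Sigma^{-1}$. When the dimension $p$ is comparable to the sample size $n$, the inverse sample covariance matrix is inconsistent, and for $p>n$ it does not exist. Linear shrinkage reduces the error by averaging a sample estimator with target matrices. The statistical problem is to choose the weights.

Ledoit and Wolf [1] solved this problem for the covariance matrix and one target. Several targets were considered by Lancewicki and Aladjem [2], Bartz et al. [3], Gray et al. [4] and Oriol [5]. Bodnar et al. [6] shrank the inverse sample covariance matrix directly, and Xue and Wang [7] extended their estimator to several targets. The main result of [7], Theorem 3, is the almost sure consistency of the estimated weights. It assumes a fixed number of nonrandom targets, $p/n\to c\in(0,1)$, $4+\epsilon$ moments, and a convergent population spectrum contained in a compact subset of $(0,\infty)$. Xue and Wang leave open the case $c>1$ and the case of estimated targets, and they ask how many targets should be used.

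For $p>n$, Wang et al. [8], Bodnar and Parolya [9] and Bodnar et al. [10] obtained optimal ridge, Moore–Penrose and polynomial shrinkage estimators. They use the loss $\|\widehat\Sigma^{-1}\Sigma-I\|_F^2$, which does not involve $\Sigma^{-1}$. Morisset et al. [11] estimated the Frobenius loss of ridge and data-augmented estimators, up to a constant, for sub-Gaussian data with a well-conditioned sample covariance matrix. Kong and Valiant [12] and Hong et al. [13] estimated a single quadratic form of $\Sigma^{-1}$ when $p>n$ and the spectrum is bounded. The weights in [7] require estimates of $\operatorname{tr}(\Pi\Sigma^{-1})$ for all targets $\Pi$ at once. These results do not provide them for many, general, data-driven targets.

In this paper we construct new weights for every $c\in(0,\infty)$. Uniform integrability of the squared entries replaces the $4+\epsilon$ moments. The eigenvalues stay bounded below, but up to $\rho n$ of them, $\rho<1$, may diverge, as in a factor model. The number $k$ of bounded targets need only satisfy $\log k=o(p^2)$. Theorem 2 treats targets that are nonrandom, stable or of low complexity, and it includes the setting of [7]. Theorem 3 treats arbitrary targets computed from the whole sample, at all but a vanishing fraction of sample sizes. Theorem 4 shows that the restrictions on $k$, on $\rho$ (for $c>1$) and on the sample sizes are needed. Theorem 5 removes the last restriction for Gaussian data when $c\le1$ and $\log k=o(p)$.

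Several ingredients have earlier sources. Sample splitting is standard in aggregation (Nemirovski [14]) and was used for covariance and precision estimation by Lam [15]. Polynomial approximation of the inverse appears in [12], and Neumann series with independent factors in Agarwal et al. [16]. The argument by successive projections goes back to Motzkin and Schoenberg [17], and we count corrections as in Hardt and Rothblum [18]. Theorem 5 uses added noise, as in Oliveira et al. [19], and the denoising identity of Vincent [20]. One lower bound adapts the information density method of Verdú and Han [21].

Section 2 gives the estimator and the theorems. Section 3 contains examples and a comparison with [7], and Section 4 concludes. The proofs are in the appendix.

## 2. Multi-target linear shrinkage estimator

Throughout, $p=p(n)$ and $p/n\to c\in(0,\infty)$. We observe $X_n=(x_1,\dots,x_n)=\Sigma_n^{1/2}Y_n$. Put $S_n=X_nX_n'/n$ and $\Theta=\Sigma_n^{-1}$, and let $S_n^+$ be the Moore–Penrose inverse of $S_n$. For $p\times p$ matrices we write
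$$\langle A,B\rangle=\frac1p\operatorname{tr}(AB'),\qquad \|A\|=\langle A,A\rangle^{1/2}.$$
Projections onto convex sets refer to this normalized norm. The usual Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Functions of the data are assumed measurable.

Fix $0<h_0<h_1$, $\rho\in(0,1)$ and a function $\psi$ with $\psi(K)\to0$ as $K\to\infty$. We use two conditions.

**(A)** The entries $y$ of $Y_n$ are i.i.d. with mean zero and variance one. Their law may depend on $n$, and $\mathrm E[y^21\{|y|>K\}]\le\psi(K)$ for all $K$.

**(B)** All eigenvalues of $\Sigma_n$ are at least $h_0$, and at most $\rho n$ of them exceed $h_1$.

Any fixed standardized law satisfies (A) for some $\psi$. If $c<1$, one may take $\rho>c$, and then (B) imposes no upper bound on the spectrum.

Let $\Pi_0$ be a symmetric base estimator, such as $S_n^+$, and let $\Pi_1,\dots,\Pi_k$ be symmetric targets. All of them may depend on the data. For $\Omega=(\omega_1,\dots,\omega_k)'$ with $\omega_j\ge0$ and $\sum_j\omega_j\le1$, let
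$$\Pi(\Omega)=\Big(1-\sum_{j=1}^k\omega_j\Big)\Pi_0+\sum_{j=1}^k\omega_j\Pi_j. \tag{1}$$
An oracle weight $\Omega^*$ minimizes $\|\Pi(\Omega)-\Theta\|$ over this simplex. It agrees with the solution of the normal equations in [7] whenever that solution lies in the simplex. Define the regret, the Gram matrix and the size of the targets by
$$\mathcal R(\Omega)=\|\Pi(\Omega)-\Theta\|^2-\|\Pi(\Omega^*)-\Theta\|^2,$$
$$A_n=\big(\langle\Pi_0-\Pi_i,\Pi_0-\Pi_j\rangle\big)_{i,j=1}^k,\qquad \tau_n=\max_{1\le j\le k}\|\Pi_j\|.$$

We replace $\Theta$ by a pilot matrix $G$ and choose, over the same simplex,
$$\widehat\Omega\in\arg\min_\Omega\|\Pi(\Omega)-G\|. \tag{2}$$
The following lemma shows that the pilot has to be accurate only in the directions $\Pi_j$.

**Lemma 1.** *If $|\langle\Pi_j,G-\Theta\rangle|\le\epsilon\|\Pi_j\|+e$ for $j=0,\dots,k$, then*
$$(\widehat\Omega-\Omega^*)'A_n(\widehat\Omega-\Omega^*)=\|\Pi(\widehat\Omega)-\Pi(\Omega^*)\|^2\le\mathcal R(\widehat\Omega)\le\epsilon^2+8\epsilon\tau_n+4e.$$

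The pilot has one tuning integer $D\ge2$. Put
$$b=\lfloor n/D^5\rfloor,\quad m=D^2b,\quad n_0=n-m,\quad R=\Big(\frac1{n_0}\sum_{i\le n_0}x_ix_i'+I\Big)^{-1}.$$
Take a block of $m$ observations with indices greater than $n_0$ and divide it into $D^2$ groups of size $b$. Let $W_l$ be the average of $R^{1/2}x_ix_i'R^{1/2}$ over group $l$. With $\Lambda=D^{13}$ and $\phi(x)=\Lambda x/(\Lambda+x)$, define
$$Z=\frac1D\,R^{1/2}\bigg[\sum_{j=0}^{D^2}\ \prod_{l=1}^j\Big(I-\frac{\phi(W_l)}D\Big)\bigg]R^{1/2}, \tag{3}$$
where the empty product is $I$. The matrix $R$ neutralizes the large population eigenvalues, $\phi$ controls heavy tails, and the sum is a truncated Neumann series.

For a list $\mathcal M$ of matrices, let
$$\mathcal C(\mathcal M,Z)=\big\{G:\ |\langle M,G-Z\rangle|\le\|M\|/D\ \text{ for all }M\in\mathcal M\big\}. \tag{4}$$
This set is closed and convex, and it contains $Z$. Although the block has at most $n/D^3$ observations, Theorem 1 shows that (4) is a confidence set for $\Theta$.

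**Theorem 1.** *Assume (A) and (B), and let $\log N=o(p^2)$. Let $\mathcal M$ be a list of at most $N$ matrices computed from observations outside the block. There is $D_0=D_0(c,h_0,h_1,\rho)$ such that, for each fixed $D\ge D_0$,*
$$\mathrm P\{\Theta\notin\mathcal C(\mathcal M,Z)\}\le\beta_n(D),\qquad \beta_n(D)\to0.$$
*The bound is uniform over $\Sigma_n$, the law of the entries and $\mathcal M$. If the fourth moments are uniformly bounded, one can take $\sum_n\beta_n(D)<\infty$.*

To let $D$ grow, choose increasing integers $n(D)\ge D^5$ such that $\beta_n(D)\le2^{-D}$ for $n\ge n(D)$. Under bounded fourth moments, require also $\sum_{n\ge n(D)}\beta_n(D)\le2^{-D}$. We call a sequence $D_n\to\infty$ *slow* if $n(D_n)\le n$ for all large $n$.

Slow sequences exist, and any smaller sequence tending to infinity is also slow. Hence one sequence can serve countably many model classes. In particular, given $p(n)$ and $N(n)$, one sequence serves all $h_0,h_1,\rho$ and all bounds on a moment of order greater than two.

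Our first estimator computes $Z$ from the last $m$ observations. Its pilot $G$ is the element of $\mathcal C(\mathcal M,Z)$ of smallest norm.

**Theorem 2.** *Assume (A) and (B), let $\log N=o(p^2)$, and let $D=D_n$ be slow. Let $\mathcal M$ be a list of at most $N$ matrices computed from $x_1,\dots,x_{n-m}$, and put*
$$e_n=\max_{0\le j\le k}\ \min_{M\in\mathcal M}\|\Pi_j-M\|.$$
*For large $n$, with probability at least $1-2^{-D}$,*
$$\mathcal R(\widehat\Omega)\le\frac4{D^2}+\frac{16\tau_n}D+8\Big(\frac1D+\frac1{h_0}\Big)e_n. \tag{5}$$
*Thus, if $\tau_n=O(1)$ and $e_n\to0$ in probability, then $\mathcal R(\widehat\Omega)\to0$ in probability. If also $\|A_n^{-1}\|_{op}=O(1)$ in probability, then $\widehat\Omega-\Omega^*\to0$ in probability, in Euclidean norm. Under uniformly bounded fourth moments, these two statements hold with "almost surely" in place of "in probability" throughout.*

For fixed $D\ge D_0$ the estimator is fully explicit, and (5) holds with probability tending to one.

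We next drop the approximation condition on the targets. Keep $p$, $\Sigma_n$ and the law of the entries fixed, and let the sample size $t$ run through $n\le t<2n$. Let $\mathcal M_t=(\Pi_{0,t},\dots,\Pi_{k,t})$ consist of arbitrary symmetric functions of $x_1,\dots,x_t$. Compute $Z_t$ by (3) from the block $x_{t+1},\dots,x_{t+m}$. Set $G_t=0$ for $n\le t<n+m$, and
$$G_{t+m}=\text{the projection of }G_t\text{ onto }\mathcal C(\mathcal M_t,Z_t). \tag{6}$$
Let $\widehat\Omega_t$ be the weight (2) for the list $\mathcal M_t$ and the pilot $G_t$. It depends only on $x_1,\dots,x_t$. Write $\mathcal R_t$ and $\tau_t$ for the regret and the target size at sample size $t$.

**Theorem 3.** *Assume (A) and (B), let $\log k=o(p^2)$, and let $D=D_n$ be slow for $N=k+1$. For large $n$ and every choice of the functions $\Pi_{j,t}$,*
$$\frac1n\sum_{t=n}^{2n-1}\mathrm P\Big\{\mathcal R_t(\widehat\Omega_t)>\frac9{D^2}+\frac{24\tau_t}D\Big\}\le\frac1{h_0^2D}+2D^32^{-D}\longrightarrow0.$$

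The oracle in Theorem 3 combines targets computed from all $t$ observations. No continuity, stability or structure is required of them.

The next theorem shows where these results must stop. Its infimum is over all weight estimators, including randomized ones that know how the targets are constructed.

**Theorem 4.** *Let the data be Gaussian, let $\Pi_0=S_n^+$, and fix $\epsilon>0$. In each case below there is $\delta>0$ such that, for all large $n$, some positive definite targets with $\|\Pi_j\|_{op}\le1/h_0$, $j\ge1$, satisfy*
$$\inf_{\widehat\Omega}\ \sup_{\Sigma_n}\ \mathrm P\{\mathcal R(\widehat\Omega)>\delta\}\ge\frac14.$$

*(a) $\log k\ge\epsilon p^2$, the targets are nonrandom, and $h_0I\le\Sigma_n\le h_1I$.*

*(b) $c>1$, $k=2$, the targets are nonrandom, and $\Sigma_n$ satisfies (B) with $\rho=1$.*

*(c) $\log k\ge\epsilon p$, the targets are functions of $S_n$, and $h_0I\le\Sigma_n\le h_1I$.*

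By part (c), the average in Theorem 3 cannot be replaced by a statement at every sample size. The order $p$ in that part is exact when $c\le1$.

**Theorem 5.** *Let the data be Gaussian, $c\le1$, $\Sigma_n\ge h_0I$ and $\log k=o(p)$. Let $\Pi_0,\dots,\Pi_k$ be arbitrary known symmetric functions of the data matrix. There are a sequence $D=D_n\to\infty$ and randomized weights such that, for all large $n$, uniformly in $\Sigma_n$ and the targets,*
$$\mathrm P\Big\{\mathcal R(\widehat\Omega)>\frac9{D^2}+\frac{24\tau_n}D\Big\}\le\frac2D.$$

## 3. Examples and comparison

### 3.1. Targets covered by Theorem 2

Put $\bar S=n^{-1}\sum_{i\le n-m}x_ix_i'$. Then $S_n-\bar S$ has rank at most $m=o(p)$. The lists below may be merged, so different types of targets can be used together.

*Nonrandom targets.* These are placed in $\mathcal M$ directly. So is any estimator computed from the first $n-m$ observations.

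*Ridge and spectral estimators.* Let $T\ge aI$ be nonrandom, with $a>0$ fixed. The difference $(S_n+T)^{-1}-(\bar S+T)^{-1}$ has rank at most $m$, so its norm is at most $a^{-1}\sqrt{m/p}$. A continuous function $g$ on $[0,\infty)$ with a finite limit at infinity is a uniform limit of polynomials in $(1+x)^{-1}$. Hence $\|g(S_n)-g(\bar S)\|\to0$, uniformly over the data.

*The inverse and the Moore–Penrose inverse.* Let $c\ne1$. Consider an $n_1\times n_2$ matrix with i.i.d. entries $y$, where $n_1/n_2\ge c_1>1$ and $\sup_z\mathrm P(|y-z|\le a)\le1-\beta$. Tikhomirov [22] proved that, for large $n_1$, its smallest singular value exceeds $u\sqrt{n_1}$ with probability at least $1-e^{-vn_1}$. Here $u,v>0$ depend only on $c_1,a,\beta$.

Condition (A) provides such $a,\beta>0$. Otherwise a sequence of admissible laws would converge to a point mass, and by uniform integrability their variances would tend to zero. The nonzero eigenvalues of $S_n$ are therefore eventually bounded below by a positive constant, almost surely. Thus eventually $S_n^+=g_l(S_n)$ for a fixed integer $l$, where $g_l(x)=\min(1/x,l^2x)$. It suffices to put $g_1(\bar S),\dots,g_n(\bar S)$ in $\mathcal M$.

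*Structured targets, however they are fitted.* The matrices of bounded norm with at most $s=o(p^2)$ nonzero entries have a net of radius $s/p^2$ and log-cardinality $O\{s\log(p^2/s)\}=o(p^2)$. This follows by counting supports and covering a ball on each support. The nine targets in Table 1 of [7] are determined by $p$ standard deviations and one correlation. When their norms are bounded, a grid of polynomial fineness in these parameters gives a $1/p$-net of log-cardinality $O(p\log p)$. In both cases the net serves as $\mathcal M$.

### 3.2. Comparison with the plug-in weights

The first and third examples give the following extension of Theorem 3 of [7].

**Corollary 1.** *Assume (A) and (B), and let $c\ne1$ and $\Pi_0=S_n^+$. Let the targets be nonrandom, with $\tau_n=O(1)$ and $\log k=o(p^2)$. Then the weights of Theorem 2 satisfy $\mathcal R(\widehat\Omega)\to0$ in probability. Under uniformly bounded fourth moments the convergence is almost sure, and then $\widehat\Omega-\Omega^*\to0$ almost surely if $\|A_n^{-1}\|_{op}=O(1)$ almost surely.*

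The closed-form weights of [7] can fail for data-driven targets. Take Gaussian data with $\Sigma_n=I$ and $c=1/2$, and let $\Pi_0=S_n^{-1}$, $\Pi_1=I$ and $\Pi_2=S_n^{-1}/2$. By Lemma 1 of [7], $\|S_n^{-1}\|^2\to8$ and $\langle S_n^{-1},I\rangle\to2$. The estimated right-hand side of the normal equations in [7] has entries
$$\hat b_j=\frac pn\big(\|S_n^{-1}\|^2+\langle S_n^{-1},I\rangle^2-\langle S_n^{-1},\Pi_j\rangle\big).$$
Consequently
$$A_n\to\begin{pmatrix}5&3\\3&2\end{pmatrix},\qquad \hat b\to\begin{pmatrix}5\\4\end{pmatrix},\qquad A_n^{-1}\hat b\to\begin{pmatrix}-2\\5\end{pmatrix}.$$
The truncation rule of [7] then returns $(0,1)'$, whose loss tends to $1$. The oracle weight is $(1,0)'$, with loss zero. The weights of Theorem 2 converge to it almost surely.

## 4. Conclusions

Under (A) and (B), the oracle loss of multi-target precision shrinkage is attainable for every $c\in(0,\infty)$ and for $\exp\{o(p^2)\}$ bounded targets. This holds along all sample sizes under the approximation condition of Theorem 2, and along almost all sample sizes without it.

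Two questions remain. We do not know whether Theorem 5 extends to non-Gaussian data or to $c>1$. We also give no explicit growth rate for $D_n$, and hence no rate for the regret. The powers of $D$ in (3) were chosen to keep the proofs short, and we make no claim about numerical performance at moderate sample sizes.

## Appendix

We use three known results.

**(T1)** (Yaskov [23].) Let $v_1,\dots,v_t$ be i.i.d. in $\mathbb R^q$, with $q/t\to c'\in(0,\infty)$. Suppose $(v_1'Bv_1-\operatorname{tr}B)/q\to0$ in probability for all nonrandom $B$ of bounded operator norm. Then the spectral distribution of $t^{-1}\sum v_iv_i'$ converges weakly, in probability, to the Marchenko–Pastur law with parameter $c'$. This law has mean $1$, second moment $1+c'$ and upper edge $(1+\sqrt{c'})^2$. For $c'\le1$ it has lower edge $(1-\sqrt{c'})^2$ and a density bounded by $1/(\pi c'\sqrt x)$.

Under (A), this applies to $v_i=V'y_i$, where $y_i$ are the columns of $Y_n$ and $V$ is nonrandom with $q\asymp p$ orthonormal columns. Indeed, let $\bar y$ be $y_1$ truncated at $K$ and centered. For bounded $B$, we have $\operatorname{Var}(\bar y'B\bar y)=O(K^4p)$ and $\mathrm E|y_1'By_1-\bar y'B\bar y|=O(p\sqrt{\psi(K)})$.

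**(T2)** (McDiarmid [24].) If a function $\xi$ of $t$ independent variables changes by at most $a$ when one variable changes, then $\mathrm P(\xi-\mathrm E\xi>x)\le\exp\{-2x^2/(ta^2)\}$.

**(T3)** (Meckes [25], Theorem 5.17.) If $\xi$ is $L$-Lipschitz on $SO(p)$ for $\|\cdot\|_F$, then under Haar measure $\mathrm P(\xi-\mathrm E\xi>x)\le\exp\{-(p-2)x^2/(24L^2)\}$.

We also use that the projection $G^+$ of $G$ onto a closed convex set satisfies
$$\|G^+-B\|^2+\|G^+-G\|^2\le\|G-B\|^2\quad\text{for every }B\text{ in the set.} \tag{A1}$$

**Proof of Lemma 1.** Let $\Delta=\Pi(\widehat\Omega)-\Pi(\Omega^*)$. The equality follows from the definition of $A_n$. The matrices $\Pi(\Omega^*)$ and $\Pi(\widehat\Omega)$ are the projections of $\Theta$ and $G$ onto the convex hull of $\Pi_0,\dots,\Pi_k$. Hence (A1) gives $\|\Delta\|^2\le\mathcal R(\widehat\Omega)$ and
$$\mathcal R(\widehat\Omega)=\|\Pi(\widehat\Omega)-G\|^2-\|\Pi(\Omega^*)-G\|^2+2\langle\Delta,G-\Theta\rangle\le-\|\Delta\|^2+2\langle\Delta,G-\Theta\rangle.$$
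Write $\Delta=\sum_{j=0}^kv_j\Pi_j$ with $\sum|v_j|\le2$. Then $|v_0|\,\|\Pi_0\|\le\|\Delta\|+2\tau_n$, so $\sum|v_j|\,\|\Pi_j\|\le\|\Delta\|+4\tau_n$. Therefore
$$\mathcal R(\widehat\Omega)\le-\|\Delta\|^2+2\epsilon\|\Delta\|+8\epsilon\tau_n+4e\le\epsilon^2+8\epsilon\tau_n+4e.\qquad\square$$

**Proof of Theorem 1.** Fix $D$ so large that $n_0\ge\max(1/2,\sqrt\rho)\,n$. Each limit below holds along every sequence of models satisfying (A) and (B), so it is uniform over such models.

*Step 1: preconditioning.* Let $Y_0$ consist of the first $n_0$ columns of $Y_n$, and put
$$F=R^{1/2}\Sigma_n^{1/2},\qquad T=(F'F)^{-1}=\frac1{n_0}Y_0Y_0'+\Theta.$$
We claim that, for some $H=H(c,h_0,h_1,\rho)\ge1$, the number $\nu$ of eigenvalues of $T$ outside $[1/H,H]$ satisfies $\mathrm E\nu=o(n)$.

Let the columns of $V$ be the leading $r=\min(p,\lfloor\rho n\rfloor)$ eigenvectors of $\Sigma_n$. The limit of $r/n_0$ is at most $\sqrt\rho$, and that of $p/n_0$ is at most $2c$. Put $a_0=(1-\rho^{1/4})/2$ and $a_1=2+\sqrt{2c}$. By (T1), there are random subspaces $E_0\subset\mathbb R^r$ and $E_1\subset\mathbb R^p$ of codimension $o_P(n)$ such that
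$$|Y_0'Vu|\ge a_0\sqrt{n_0}\,|u|\quad(u\in E_0),\qquad |Y_0'w|\le a_1\sqrt{n_0}\,|w|\quad(w\in E_1).$$

Write $v=Vu+w$ with $V'w=0$. The conditions $u\in E_0$, $w\in E_1$ and $v\in E_1$ define a subspace of codimension $o_P(n)$. For $v$ in this subspace, put $\zeta=(v'Tv)^{1/2}$. By (B),
$$|Y_0'v|^2/n_0+|w|^2/h_1\le\zeta^2\le(a_1^2+1/h_0)|v|^2.$$
The left inequality gives $|w|\le\sqrt{h_1}\,\zeta$ and $a_0|u|\le\zeta+a_1|w|$. Thus $|v|^2/H\le\zeta^2\le H|v|^2$ for a suitable $H$. The Courant–Fischer theorem gives $\nu=o_P(n)$, and the claim follows because $\nu\le p$.

Replacing one column of $Y_0$ changes $\nu$ by at most $4$. By (T2), there is a nonrandom $s=o(n)$ with $\mathrm P(\nu>s)\le e^{-\sqrt n/8}$. From now on we condition on all observations outside the block and assume $\nu\le s$.

*Step 2: removing the exceptional directions.* Obtain $F_0$ from $F$ by replacing its $\nu$ exceptional singular values by $1$. Then $\Gamma=F_0F_0'$ has its spectrum in $[1/H,H]$. Put $\Theta_0=R^{1/2}\Gamma^{-1}R^{1/2}$. Since $\Theta=R^{1/2}(FF')^{-1}R^{1/2}$, the matrix $\Theta-\Theta_0$ has rank at most $s$. As $R\le I$,
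$$\|\Theta-\Theta_0\|\le(H+1/h_0)\sqrt{s/p}=o(1).$$

For a $p\times m$ matrix $y$ with columns $y_i$, let $W_l^0$ be the average of $F_0y_iy_i'F_0'$ over group $l$. Let $\Phi(y)$ be the right side of (3) with $W_l^0$ in place of $W_l$. Let $Y$ be the standardized data of the block, so that $R^{1/2}x_i=Fy_i$.

Since $\phi(W)=\Lambda I-\Lambda^2(\Lambda I+W)^{-1}$, the difference $\phi(W_l)-\phi(W_l^0)$ at $y=Y$ has rank at most $2s$. The bracket in (3) is a fixed polynomial in matrices of operator norm at most $\Lambda$. Telescoping its products gives
$$\|Z-\Phi(Y)\|\le C_D\sqrt{s/p}=o(1).$$

The resolvent identity and the bound $\|(\Lambda I+BB')^{-1}B\|_{op}\le1/(2\sqrt\Lambda)$ give
$$\|\phi(BB')-\phi(\tilde B\tilde B')\|_F\le\sqrt\Lambda\,\|B-\tilde B\|_F.$$
The same telescoping therefore yields a constant $L=L(D,H)$ with
$$\|\Phi(y)-\Phi(\tilde y)\|\le L\,\|y-\tilde y\|_F/\sqrt{pm}. \tag{A2}$$

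*Step 3: the mean.* Let $\Gamma_1=\mathrm E\phi(W_1^0)$, so that $0\le\Gamma_1\le\Gamma$. The groups are independent. Hence $\mathrm E\Phi(Y)=R^{1/2}g(\Gamma_1)R^{1/2}$, where
$$g(x)=\frac1D\sum_{j=0}^{D^2}(1-x/D)^j.$$
For $D\ge H$, both $I-\Gamma/D$ and $I-\Gamma_1/D$ are contractions, and
$$\|g(\Gamma)-\Gamma^{-1}\|\le He^{-D/H},\qquad \|g(\Gamma_1)-g(\Gamma)\|\le D^2\|\Gamma-\Gamma_1\|.$$

The function $\chi(x)=x-\phi(x)=x^2/(\Lambda+x)$ is increasing. Let $W$ be the average of $y_iy_i'$ over the first group. The ordered eigenvalues of $W_1^0$ are at most those of $HW$. Thus
$$\|\Gamma-\Gamma_1\|^2\le\frac Hp\operatorname{tr}(\Gamma-\Gamma_1)\le\frac Hp\,\mathrm E\operatorname{tr}\chi(HW)\le\frac{H^3(1+cD^5)}{\Lambda}+o(1).$$
For the last step, apply (T1) with $c'=cD^5$ to the bounded function $\phi(Hx)$. Since $\mathrm E\operatorname{tr}W=p$, the quantity $p^{-1}\mathrm E\operatorname{tr}\chi(HW)$ converges to the Marchenko–Pastur integral of $\chi(Hx)\le H^2x^2/\Lambda$.

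As $\Lambda=D^{13}$, we obtain
$$\|\mathrm E\Phi(Y)-\Theta_0\|\le He^{-D/H}+\sqrt{H^3(1+c)}\,D^{-2}+o(1).$$
We choose $D_0$ so that this is at most $1/(4D)+o(1)$ for $D\ge D_0$.

*Step 4: the fluctuations.* Put $K=\{p^2/\log(2N)\}^{1/8}$, which tends to infinity. Let $Y^K$ be $Y$ with the entries outside $[-K,K]$ set to zero. By (A2),
$$\|\mathrm E\Phi(Y)-\mathrm E\Phi(Y^K)\|\le L\sqrt{\psi(K)}=o(1),$$
and Markov's inequality gives
$$\mathrm P\{\|\Phi(Y)-\Phi(Y^K)\|>1/(4D)\}\le16D^2L^2\psi(K)=o(1). \tag{A3}$$
Under bounded fourth moments, Chebyshev's inequality for $\|Y-Y^K\|_F^2/(pm)$ improves the bound in (A3) to $O(n^{-2})$.

Fix $U$ with $\|U\|=1$, and put $\xi(y)=\langle U,\Phi(y)\rangle$ on $[-K,K]^{p\times m}$. Let $d(y,\tilde y)$ be the fraction of entries in which $y$ and $\tilde y$ differ, and let $x=1/(8D)$. By (A2),
$$|\xi(y)-\xi(\tilde y)|\le2KL\sqrt{d(y,\tilde y)}\le x+K^2L^2d(y,\tilde y)/x.$$
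The function
$$\tilde\xi(y)=\min_{\tilde y}\{\xi(\tilde y)+K^2L^2d(y,\tilde y)/x\}$$
therefore lies between $\xi-x$ and $\xi$. It changes by at most $K^2L^2/(xpm)$ when one entry changes. Applying (T2) to $\pm\tilde\xi$ gives
$$\mathrm P\{|\xi(Y^K)-\mathrm E\xi(Y^K)|>1/(4D)\}\le2\exp\{-2pm\,x^4/(KL)^4\}.$$
The exponent has order $p\sqrt{\log(2N)}$, which dominates $\log N$. A union bound over $U=M/\|M\|$, for the nonzero $M\in\mathcal M$, thus has total probability at most $e^{-c_Dp}$ for large $n$, with $c_D>0$.

Outside the exceptional events, Steps 2–4 give $|\langle U,Z-\Theta\rangle|\le3/(4D)+o(1)$ for all these $U$. Hence $\Theta\in\mathcal C(\mathcal M,Z)$ for large $n$. The exceptional probabilities tend to zero, and they are summable under bounded fourth moments. $\square$

**Proof of Theorem 2.** Suppose $\Theta\in\mathcal C(\mathcal M,Z)$. Then $\|G\|\le\|\Theta\|\le1/h_0$, and $|\langle M,G-\Theta\rangle|\le2\|M\|/D$ for all $M\in\mathcal M$. Choosing $M$ nearest to $\Pi_j$ gives
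$$|\langle\Pi_j,G-\Theta\rangle|\le\frac2D(\|\Pi_j\|+e_n)+\frac{2e_n}{h_0}.$$
Lemma 1 now yields (5), and also $|\widehat\Omega-\Omega^*|^2\le\|A_n^{-1}\|_{op}\mathcal R(\widehat\Omega)$. The exceptional probability is at most $\beta_n(D_n)\le2^{-D_n}$.

Under bounded fourth moments, grouping the indices $n$ by the value of $D_n$ shows that $\sum_n\beta_n(D_n)<\infty$. The Borel–Cantelli lemma gives the almost sure statements. $\square$

**Proof of Theorem 3.** Call $G$ *accurate* for $\mathcal M$ if $|\langle M,G-\Theta\rangle|\le3\|M\|/D$ for all $M\in\mathcal M$. By Lemma 1, it suffices to bound the expected number of $t$ for which $G_t$ is not accurate for $\mathcal M_t$.

Suppose $\Theta\in\mathcal C(\mathcal M,Z)$, and let $G^+$ be the projection of $G$ onto this set. Then $|\langle M,G^+-\Theta\rangle|\le2\|M\|/D$ for all $M\in\mathcal M$. If $G$ is not accurate, it follows that $\|G^+-G\|>1/D$. By (A1),
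$$\|G^+-\Theta\|^2\le\|G-\Theta\|^2-D^{-2}\,1\{G\text{ is not accurate for }\mathcal M\}. \tag{A4}$$

For the analysis, extend the sample so that (6) is defined for all $t<2n$. Divide $\{n,\dots,2n-1\}$ into its $m$ residue classes modulo $m$. Each class has at most $2D^3$ elements, because $m\ge n/(2D^3)$.

The list $\mathcal M_t$ does not involve the block used for $Z_t$. By Theorem 1, with probability at least $1-2D^32^{-D}$ we have $\Theta\in\mathcal C(\mathcal M_t,Z_t)$ for every $t$ in a given class. On that event, summing (A4) along the class shows that it contains at most $D^2\|\Theta\|^2\le D^2/h_0^2$ inaccurate pilots.

The expected total number is therefore at most $mD^2/h_0^2+2nD^32^{-D}$. The result follows from $m\le n/D^3$. $\square$

**Proof of Theorem 4.** Parts (a) and (c) use the same family of precision matrices. Let $J=OJ_0O'$, where $O$ is Haar distributed on $SO(p)$ and $J_0$ is diagonal with entries $\pm1$ and $|\operatorname{tr}J_0|\le1$. For a fixed matrix $\tilde J$ of this form, $\langle J,\tilde J\rangle$ is a $2/\sqrt p$-Lipschitz function of $O$ with mean at most $p^{-2}$. By (T3), there is an absolute constant $c_0>0$ such that, for large $p$,
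$$\mathrm P\{\langle J,\tilde J\rangle>1/4\}\le e^{-c_0p^2}. \tag{A5}$$

Put $a=(1/h_0+1/h_1)/2$ and $\Theta_J=a(I+\kappa J)$, where $0<\kappa\le\min\{1/2,(h_1-h_0)/(h_1+h_0)\}$. Then $h_0I\le\Theta_J^{-1}\le h_1I$. We call $J$ and $\tilde J$ *separated* if $\langle J,\tilde J\rangle\le1/4$. In that case $\|\Theta_J-\Theta_{\tilde J}\|>1.2\,a\kappa$. Set $\delta=(a\kappa/10)^2$.

Let $f_J$ be the density of $X_n$ under $\Theta_J$. Its Kullback–Leibler divergence from the law with precision matrix $aI$ is
$$\frac n2\sum_{i=1}^p\Big\{\frac1{1+\kappa\lambda_i(J)}-1+\log(1+\kappa\lambda_i(J))\Big\}\le\kappa^2np. \tag{A6}$$

(a) By (A5), there are $q=\min(k,\lfloor e^{c_0p^2/2}\rfloor)$ pairwise separated matrices $J_1,\dots,J_q$. Use the $\Theta_{J_j}$ as targets, with repetitions if necessary, and draw the true precision matrix uniformly from them. The oracle loss is zero, so regret at most $\delta$ identifies the true index. By Fano's inequality and (A6), identification fails with probability at least $1-(\kappa^2np+\log2)/\log q$. This exceeds $1/2$ for a small fixed $\kappa$ and large $n$.

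(b) Let $Q$ be a uniformly distributed orthogonal projection of rank $n$, and let
$$\Sigma_n=\lambda Q+\sigma(I-Q),\qquad\sigma\in\{h_0,h_1\}.$$
We keep $n$ fixed and let $\lambda\to\infty$. The data have the law of $\sqrt{\lambda-\sigma}\,QY^{(1)}+\sqrt\sigma\,Y^{(2)}$, with independent standard Gaussian matrices $Y^{(1)}$ and $Y^{(2)}$.

The law of $QY^{(1)}$ is invariant under orthogonal transformations from the left. Its $n\times n$ Gram matrix is Wishart with $n$ degrees of freedom and so has a density. Hence $QY^{(1)}$ has a Lebesgue density on $\mathbb R^{p\times n}$. Dilation and translation are continuous in $L^1$. Thus, for both values of $\sigma$, the law of $X_n/\sqrt\lambda$ converges in total variation to that of $QY^{(1)}$. In particular, $S_n^+\to0$ in probability.

Put $\theta_\sigma=(1-n/p)/\sigma$, which is the limit of $\langle\Theta,I\rangle$. Take the targets $\theta_{h_0}I$ and $\theta_{h_1}I$, and let $u=\hat\omega_1\theta_{h_0}+\hat\omega_2\theta_{h_1}$. Then
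$$\mathcal R(\widehat\Omega)\ge\|\Pi(\widehat\Omega)-\Theta\|^2-\|\theta_\sigma I-\Theta\|^2=(u-\theta_\sigma)^2+o_P(1).$$
The two events $|u-\theta_\sigma|<(\theta_{h_0}-\theta_{h_1})/2$ are disjoint. For one value of $\sigma$, the corresponding event therefore has probability at most $1/2+o(1)$. Since a supremum over $Q$ is at least the average, the claim holds for any $\delta<(1-1/c)^2(1/h_0-1/h_1)^2/4$.

(c) Let $f=\mathrm E_Jf_J$ and $\imath(J,x)=\log\{f_J(x)/f(x)\}$. By rotation invariance, the law of $\imath(J,X_n)$ under $f_J$ does not depend on $J$. Its mean $\mu$ is the mutual information of $J$ and $X_n$, so $0\le\mu\le\kappa^2np$ by (A6). Moreover,
$$\nabla_x\imath(J,x)=-a\kappa\{J-\mathrm E(J\mid X_n=x)\}x.$$
In the standardized variable $y=\Theta_J^{1/2}x$, the gradient has Frobenius norm at most $4\kappa\|y\|_F$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\imath)\le16\kappa^2np$. With $w=8\kappa\sqrt{np}$, it follows that $\mathrm P(|\imath-\mu|\le w)\ge3/4$.

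Choose $\kappa$ so small that $2w\le\frac12\log k$ and $\kappa^2np\le c_0p^2/4$ for large $n$. Draw $q=\lceil e^{\mu+w}\rceil$ independent copies $J_1,\dots,J_q$ of $J$, and write $f_j=f_{J_j}$. By (A5), they are pairwise separated with probability $1-o(1)$. Let $\mathcal L(x)$ be the set of indices of the $\min(k-1,q)$ largest values $f_j(x)$, with ties broken by index.

Suppose that $X_n$ is drawn from $f_j$. With probability at least $3/4$,
$$e^{\mu-w}\le f_j(X_n)/f(X_n)\le q.$$
The other matrices $J_i$ are independent of $X_n$, and $\mathrm E_Jf_J(x)/f(x)=1$. By Markov's inequality, the expected number of $i\ne j$ with $f_i(X_n)/f(X_n)\ge e^{\mu-w}$ is at most $qe^{w-\mu}\le2e^{2w}=o(k)$. Consequently we can fix pairwise separated $J_1,\dots,J_q$ such that
$$\frac1q\sum_{j=1}^q\mathrm P_{f_j}\{j\in\mathcal L(X_n),\ f_j(X_n)\le qf(X_n)\}\ge\frac23. \tag{A7}$$

Take as targets $aI$ and the matrices $\Theta_{J_j}$ with $j\in\mathcal L(X_n)$, repeating $aI$ if necessary. They depend on the data only through $S_n$. Given $\widehat\Omega$, put
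$$\beta=\sup_{\Sigma_n}\mathrm P\{\mathcal R(\widehat\Omega)>\delta\},\qquad E_j=\{\|\Pi(\widehat\Omega)-\Theta_{J_j}\|\le a\kappa/10\}.$$
The events $E_j$ are disjoint.

Under $f_j$, if $j\in\mathcal L(X_n)$, the oracle loss is zero, and regret at most $\delta$ implies $E_j$. Changing measure on $\{f_j\le qf\}$ in (A7) gives
$$\frac23\le\beta+\sum_j\mathrm P_f(E_j).$$

Now let the true precision matrix be $\Theta_J$ for a fresh copy of $J$, so that $X_n$ has density $f$. With probability at least $1-qe^{-c_0p^2}=1-o(1)$, this $J$ is separated from every $J_j$. In that case the loss on $E_j$ exceeds $(1.1a\kappa)^2$, while the target $aI$ has loss $(a\kappa)^2$. The regret then exceeds $\delta$. Hence $\sum_j\mathrm P_f(E_j)\le\beta+o(1)$, and $\beta\ge1/4$ for large $n$. $\square$

**Proof of Theorem 5.** Fix a large integer $D\ge1/h_0$. Put $\eta=D^{-8}$ and $\alpha=\{\log(2k)/n^3\}^{1/2}$. Then $\alpha n\to0$ and $\alpha n^2/\log(2k)\to\infty$. For a data matrix $x$, let $\mathcal M(x)=(\Pi_0(x),\dots,\Pi_k(x))$.

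Define randomized pilots recursively, starting from $G_0(x)=0$. To compute $G_{t+1}(x)$, draw a standard Gaussian $p\times n$ matrix $\Xi$ and put
$$\tilde x=x+\sqrt\alpha\,\Xi,\qquad \tilde Z=\alpha^{-1/2}\,\Xi\tilde x'(\tilde x\tilde x'+n\eta I)^{-1}.$$
Compute $G_t(\tilde x)$ with independent randomness. Project it onto $\mathcal C(\mathcal M(\tilde x),\tilde Z)$ and then onto the ball $\|G\|\le D$. The final pilot is $G_t(X_n)$, with $t$ drawn uniformly from $\{0,\dots,D^5-1\}$.

Take $x=X_n$ and write $\tilde X$ for $\tilde x$. Its columns are independent $N(0,\Sigma_n+\alpha I)$ vectors. The divergence of its law from that of $X_n$ is at most $np\alpha^2/(4h_0^2)$. By Pinsker's inequality, their total variation distance $\gamma_n$ tends to zero.

Put $\tilde\Theta=(\Sigma_n+\alpha I)^{-1}$ and $\tilde S=\tilde X\tilde X'/n$. Given $\tilde X$, the columns of $\Xi$ are independent with laws $N(\sqrt\alpha\,\tilde\Theta\tilde x_i,\ I-\alpha\tilde\Theta)$. Hence
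$$\mathrm E(\tilde Z\mid\tilde X)=\tilde\Theta-\eta\tilde\Theta(\tilde S+\eta I)^{-1}.$$
Here $\|\tilde\Theta-\Theta\|\le\alpha/h_0^2$. The ordered eigenvalues of $\tilde S$ are at least $h_0$ times those of the standardized sample covariance matrix. Since $c\le1$, (T1) and its density bound give $\|\eta(\tilde S+\eta I)^{-1}\|^2\le C\sqrt\eta+o_P(1)$, with $C=C(c,h_0)$. For large $D$, the conditional mean of $\tilde Z$ is therefore within $1/(2D)$ of $\Theta$ with probability tending to one.

Let $U$ be a function of $\tilde X$ with $\|U\|=1$. Since $\|(\tilde X\tilde X'+n\eta I)^{-1}\tilde X\|_{op}^2\le1/(4n\eta)$, the variable $\langle U,\tilde Z\rangle$ is conditionally normal with variance at most $1/(4\eta\alpha np)$. A union bound gives
$$\tilde\beta_n:=\mathrm P\{\Theta\notin\mathcal C(\mathcal M(\tilde X),\tilde Z)\}\le o(1)+2(k+1)\exp\{-\eta\alpha np/(2D^2)\}\to0.$$

With accuracy defined as in the proof of Theorem 3, let
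$$\Psi_t(x)=\|G_t(x)-\Theta\|^2-D^{-2}\,1\{G_t(x)\text{ is not accurate for }\mathcal M(x)\}.$$
This quantity lies in $[0,4D^2]$. The ball contains $\Theta$, so (A1) and (A4) give $\|G_{t+1}(X_n)-\Theta\|^2\le\Psi_t(\tilde X)$ outside an event of probability $\tilde\beta_n$. Replacing $\tilde X$ by $X_n$ changes the expectation of $\Psi_t$ by at most $4D^2\gamma_n$. Thus
$$\mathrm E\|G_{t+1}(X_n)-\Theta\|^2\le\mathrm E\Psi_t(X_n)+4D^2(\gamma_n+\tilde\beta_n).$$

Sum over $t<D^5$ and use $\|\Theta\|\le D$. The final pilot is then inaccurate for $\mathcal M(X_n)$ with probability at most $1/D+4D^4(\gamma_n+\tilde\beta_n)$. For each large fixed $D$, this is eventually at most $2/D$, uniformly in $\Sigma_n$ and the targets. The same therefore holds along a sufficiently slowly growing sequence $D_n\to\infty$. Lemma 1 with $\epsilon=3/D$ and $e=0$ completes the proof. $\square$
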